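\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\title{Optimal Window Lengths for the Approximate E-Step in Sparse Markov-Switching VAR Models with Arbitrary Transition Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-window approximations of the E-step in Markov-switching models are usually justified by mixing conditions on the hidden chain. These conditions deteriorate rapidly when many regime processes interact. We determine how long the window must be without them. We consider a Gaussian VAR driven by $n$ finite-state regime processes with an arbitrary joint transition matrix. We assume bounded degrees, bounded parameters and sub-Gaussian tails, and that each regime process is visible in the coefficients of one coordinate. Errors are measured in expectation, on average over times and regime processes. For any fixed accuracy, at the true parameter, a window of order $\sqrt n$ suffices for filtered probabilities and a window of order $n$ suffices for smoothed probabilities. When the data are processed in batches of length $\ell$, the order is $\sqrt{n\min(\ell,n)}$. We prove that these orders are optimal in the worst case, among all methods that use only the window. The upper bound also covers working parameters that keep the regimes separated and have a sufficiently small Kullback--Leibler error. Its main ingredient is a stability inequality for two arbitrary priors observed through $N$ independent, overlapping channels: if the two laws of the data are within relative entropy $o(\sqrt N)$, then their one-coordinate conditional laws agree on average.
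\end{abstract}

\noindent\textbf{Keywords:} Approximate EM; Filter Stability; High-Dimensional Time Series; Random Coding.

\section{Introduction}

The components of a large time series need not change regime together. Regions enter recessions at different times and pass them on to one another (Hamilton and Owyang, 2012; Billio et al., 2016), and the channels of an electroencephalogram enter a seizure at different times (Wulsin et al., 2014). Such data call for a Markov-switching vector autoregression (VAR) with many interacting regime processes. With $n$ processes of $K$ states each, the hidden chain has $K^n$ states.

Estimation in these models rests on the conditional probabilities of the regimes, which form the E-step of the EM algorithm. They depend on the whole sample, and this is a central obstacle to statistical theory. Li et al.\ (2022) addressed it for high-dimensional VARs with one regime process. They compute each probability from a window of length $s$ and prove an error bound that is geometric in $s$, under a condition that keeps the transition probabilities away from zero. They also propose a variant based on filtered probabilities and leave its analysis open. Lower bounds on transition probabilities play the same role in Douc et al.\ (2004) and Tsai et al.\ (2025). They exclude forbidden transitions, give weak bounds for persistent regimes, and scale badly with $n$. Even for $n$ independent copies of a persistent chain, the minorization constant is exponentially small in $n$. Dimension-free bounds are available for local dynamics under strong mixing or weak coupling (Rebeschini and van Handel, 2015a; Rimella and Whiteley, 2022).

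Less is known when the dynamics are unrestricted. Relative entropy arguments show that predictions of the observations forget the initial law (Clark et al., 1999), and informative observations yield qualitative filter stability (van Handel, 2008). The closest quantitative result is due to Sharan et al.\ (2018). For a hidden Markov model with $K^n$ states, a window of length $n\log K/\varepsilon$ predicts the next observation with average relative entropy error $\varepsilon$. Their theorem concerns predictions of observations and does not control smoothed regime probabilities. Passing from observations to hidden states is delicate in high dimensions, where conditioning can create long memory even for independent hidden variables (Rebeschini and van Handel, 2015b).

In this paper, we find the window length that the E-step needs when nothing is assumed about the transition matrix. We study bounded-degree VARs with bounded parameters and sub-Gaussian tails, in which every regime process changes the variance-normalized coefficients of one coordinate. Suppose the probabilities at time $t$ are conditioned on the data up to the end of the current batch of length $\ell$. For a small fixed average error, the worst-case window length at the true parameter has order
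\[
\sqrt{n\min(\ell,n)}.
\]
Thus filtering ($\ell=1$) needs order $\sqrt n$ observations, the square root of the length given by the entropy argument, while smoothing needs order $n$. The upper bound is attained by restarting the forward--backward recursion from the uniform law in each block. The lower bound applies to every method. For $n=1$, the upper bound removes the condition on the transition matrix from the approximation lemma of Li et al.\ (2022), under our assumptions and with an average, polynomial bound in place of a uniform, geometric one. To our knowledge, neither the square-root law nor this separation between filtering and smoothing was previously known.

The upper bound comes from an inequality comparing the conditional laws generated by two arbitrary priors. Its proof withholds a random set of observations. A small set cannot matter much under the true prior, while a large set supports a powerful test of the other prior. Random perturbations of the available information have been used to prove locality of posteriors, for almost every perturbation strength, by El Alaoui and Montanari (2019). Comparing a boundary effect with square-root fluctuations goes back to Aizenman and Wehr (1990). Our inequality holds at the given noise level and allows the second prior to be wrong. The lower bound combines random trellis codes (Viterbi, 1967) with soft covering (Han and Verd\'u, 1993), at rates that differ from capacity on the scale of channel dispersion (Polyanskiy et al., 2010).

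Section~\ref{sec:model} defines the model and the approximate E-step. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are outlined in Appendix~\ref{app:outline} and given in full in Appendices~\ref{app:lemmas} to \ref{app:lower}.

\paragraph{Notation.} We write $[n]=\{1,\ldots,n\}$ and $Y_a^b=(Y_a,\ldots,Y_b)$, discarding times outside $\{0,\ldots,T\}$. The vector $Y_{-H}$ is $Y$ with the coordinates in $H$ removed. For functions, $\|\cdot\|_1$ is the $L_1$ norm. We use $\TV$ for total variation distance, $\KL$ for relative entropy and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. A superscript $*$ marks the true parameter.

\section{Approximate E-Step for Markov-Switching VAR Models}\label{sec:model}

\subsection{Markov-switching VAR model}

Let $Y_t\in\mathbb R^d$ be observed and let $Z_t\in[K]^n$ be hidden, where $n\le d$. Coordinate $j$ follows regime process $g(j)\in[n]$, and coordinates are numbered so that $g(i)=i$ for $i\le n$. For $1\le t\le T$,
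\begin{equation}\label{eq:model}
Y_{t,j}=\beta_{j,k}^\top Y_{t-1}+\sigma_{j,k}\epsilon_{t,j}
\qquad\text{when } Z_{t,g(j)}=k.
\end{equation}
The pair $(Y_0,Z_1)$ has an arbitrary law. Given this pair, $\{Z_t\}$ is a Markov chain with transition matrix $P_Z$ on $[K]^n$. The $\epsilon_{t,j}$ are independent standard normal variables, independent of $Y_0$ and of the chain. The matrix $P_Z$ is unrestricted. It may have zeros, be periodic or reducible, and couple all $n$ processes. The model of Li et al.\ (2022) corresponds to $n=1$.

The data are generated under $\theta^*=(\beta^*,\sigma^*,P_Z^*)$, and $P$ and $E$ refer to this law. The E-step is run at a fixed working parameter $\theta=(\beta,\sigma,P_Z)$, which may equal $\theta^*$.

\subsection{An approximate E-step}

The M-step uses the probabilities of the current regimes and of their transitions. To cover both, fix sets $A_1,\ldots,A_n\subseteq[n]$ and let
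\[
V_{t,i}=\bigl(Z_{t,i},(Z_{t-1,j})_{j\in A_i}\bigr),
\]
dropping the second component when $t=1$. Empty sets give the regime probabilities. Taking $n=1$ and $A_1=\{1\}$ gives the usual pair probabilities.

Fix a batch length $\ell$ and put $\tau(t)=\ell\lceil t/\ell\rceil$. The exact E-step is
\[
w_{t,i}=P\bigl(V_{t,i}\in\cdot\mid Y_0^{\tau(t)}\bigr).
\]
These are the filtered probabilities when $\ell=1$ and the smoothed probabilities when $\ell=T$. To avoid incomplete blocks, we take $\ell$, $T$ and the block length $s$ of Algorithm~\ref{alg} to be powers of two, with $s,\ell\le T$.

\begin{algorithm}[h]
\caption{Block approximation of the E-step}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} observations $Y_0^T$, parameter $\theta$, lengths $s$ and $\ell$
\For{$b=0,s,\ldots,T-s$}
\State Give $Z_{b+1}$ the uniform law on $[K]^n$, independently of $Y_b$.
\State Let the model evolve under $\theta$ from this initial condition.
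\State For $b<t\le b+s$, set $m_{t,i}$ to the law of $V_{t,i}$ given $Y_b^{\min\{\tau(t),b+s\}}$.
\EndFor
\end{algorithmic}
\end{algorithm}

At $t=b+1$, the lagged component of $V_{t,i}$ may be filled in arbitrarily. Each $m_{t,i}$ depends only on $Y_{t-s}^{t+s}$. Splitting the data in this way goes back at least to Ryd\'en (1994). For any family of approximations $m_{t,i}$, we define the error
\[
\cE=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n E\,\TV(m_{t,i},w_{t,i}).
\]

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Upper bound on the approximation error}

Our conditions involve two constants $D,M\ge1$. None of them restricts how the regimes evolve, apart from requiring the observed series to have bounded tails.

\begin{assumption}[Sparsity and boundedness]\label{as:sparse}
The pairs $(j,l)$ for which $(\beta_{j,k})_l\ne0$ or $(\beta^*_{j,k})_l\ne0$ for some $k$ number at most $D$ in each row and each column. Under both $\theta$ and $\theta^*$, we have $\|\beta_{j,k}\|_2\le M$ and $M^{-1}\le\sigma_{j,k}\le M$. Each $A_i$ has at most $D$ elements, and each index belongs to at most $D$ of these sets.
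\end{assumption}

\begin{assumption}[Tails]\label{as:tails}
For all $t\ge0$, $j\in[d]$ and $u>0$, $P(|Y_{t,j}|>u)\le2\exp(-u^2/M^2)$.
\end{assumption}

\noindent This holds for suitable $M$ and every $P_Z^*$ if, for example, $Y_0=0$ and the coefficient matrix has spectral norm at most a fixed constant below one in every regime configuration.

\begin{assumption}[Visible regimes]\label{as:sep}
For all $i\le n$, $k\ne k'$ and $\theta',\theta''\in\{\theta,\theta^*\}$,
\[
\left\|\frac{\beta'_{i,k}}{(\sigma'_{i,k})^2}-\frac{\beta''_{i,k'}}{(\sigma''_{i,k'})^2}\right\|_2\ge\frac1M.
\]
\end{assumption}

\noindent With a common variance, this says that the regimes have different coefficients. The separation can be any positive constant, so individual regimes need not be recoverable. No separation is required for the coordinates $j>n$.

Let $f$ and $f^*$ be the densities of $Y_t$ given $(Y_{t-1},Z_t)$ under the two parameters. We measure the error in $\theta$ by
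\[
\Delta=\max_{t\le T}E\left[\log\frac{P_Z^*(Z_{t-1},Z_t)}{P_Z(Z_{t-1},Z_t)}
+\log\frac{f^*(Y_t\mid Y_{t-1},Z_t)}{f(Y_t\mid Y_{t-1},Z_t)}\right],
\]
omitting the first term at $t=1$. Both terms have nonnegative expectations.

\begin{theorem}[Approximation error]\label{thm:upper}
Under Assumptions~\ref{as:sparse}--\ref{as:sep}, Algorithm~\ref{alg} satisfies
\[
\cE\le C\rho^c,\qquad
\rho=\left(\frac ns+\Delta\right)\sqrt{\frac{\min(\ell,s)}n},
\]
where $C,c>0$ depend only on $K$, $D$ and $M$.
\end{theorem}

\begin{corollary}[Window length]\label{cor}
Suppose also that $\theta=\theta^*$. There is $C'$, depending only on $K,D,M$, such that for every $\varepsilon\in(0,1/2)$ we have $\cE\le\varepsilon$ whenever
\[
s\ge\varepsilon^{-C'}\sqrt{n\min(\ell,n)}.
\]
\end{corollary}

\noindent The corollary follows from $\rho\le\sqrt{n\ell}/s$ when $\ell\le n$ and from $\rho\le\sqrt{n/s}$ otherwise. Its constants do not depend on $d$, $T$, the initial law or the transition matrix.

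Theorem~\ref{thm:upper} also quantifies the accuracy needed in the working parameter. For filtering, $\rho=\sqrt n/s+\Delta/\sqrt n$, so an error of $o(\sqrt n)$ nats at every time step is harmless. For smoothing, $\rho=\sqrt{n/s}+\Delta\sqrt{s/n}$, which is small if $s$ is a large multiple of $n$ and $\Delta$ is a correspondingly small constant.

\subsection{Optimality of the window length}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\ell\le T$ be powers of two with $T\ge n$. There is a model~\eqref{eq:model} with $K=2$, $d=2n$ and a strictly positive transition matrix that satisfies Assumptions~\ref{as:sparse}--\ref{as:sep} with $\theta=\theta^*$, $D=1$, $M=2$ and $A_i=\emptyset$, and for which the following holds. If
\[
s\le c_0\sqrt{n\min(\ell,n)},
\]
then every family in which $m_{t,i}$ is a function of $Y_{t-s}^{t+s}$ has $\cE\ge c_0$.
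\end{theorem}

\noindent The functions may depend on the true parameter and may be of any computational complexity. Theorem~\ref{thm:lower} matches Corollary~\ref{cor} for every batch length. In the construction, the exact E-step nearly determines the regimes at a constant fraction of the times, whereas the window is hardly more informative than a single pair of consecutive observations.

\subsection{Stability of conditional laws}

The upper bound rests on the following setting. Let $X$ take values in a finite set of any size. Given $X=x$, let $Y_1,\ldots,Y_N$ be independent with positive densities $W_i(\cdot\mid x)$. Two priors $\mu$ and $\nu$ on $X$ produce densities $p$ and $q$ for $Y$. Write
\[
p_i=p(\cdot\mid Y_{-i}),\qquad q_i=q(\cdot\mid Y_{-i}).
\]
For $\kappa\ge1$ and $0\le\zeta\le1/2$, call $i$ \emph{$(\kappa,\zeta)$-regular} if there is a set $S_i$ such that, for all $x,x'$,
\[
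W_i(S_i\mid x)\ge1-\zeta,\qquad
W_i(y\mid x)\le\kappa W_i(y\mid x')\quad(y\in S_i).
\]

\begin{lemma}[Stability inequality]\label{lem:stab}
Let $B=\KL(p\|q)$. For any set $I$ of $(\kappa,\zeta)$-regular indices,
\[
\sum_{i\in I}E_p\|p_i-q_i\|_1^2\le6\zeta N+6\kappa^2B^{1/4}N^{7/8}.
\]
\end{lemma}

\noindent The average error is governed by $B/\sqrt N$. No relation between the priors is assumed. The next lemma passes from observations to regimes.

\begin{lemma}[Recovery of labels]\label{lem:id}
Fix a dimension, a number of components and $M_0\ge1$. There are constants $C,C_1$ such that the following holds for every $R\ge2$. Let
\[
W_x(y)\propto\exp(u_x^\top y-y^\top\Lambda_xy/2)
\]
be Gaussian densities with $\|u_x\|_2\le R$ and with the eigenvalues of $\Lambda_x$ in $[M_0^{-1},M_0]$. Give component $x$ a label $v(x)$, and suppose that
\[
\|u_x-u_{x'}\|_2+\|\Lambda_x-\Lambda_{x'}\|_F\ge1/R
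\quad\text{whenever }v(x)\ne v(x').
\]
Then, for all probability vectors $a,b$,
\[
\sum_v\Bigl\|\sum_{x:v(x)=v}(a_x-b_x)W_x\Bigr\|_1
\le\frac CR+CR^{C_1}\Bigl\|\sum_x(a_x-b_x)W_x\Bigr\|_1.
\]
\end{lemma}

The same window lengths govern hidden Markov models without autoregression, where the upper bound is explicit.

\begin{proposition}[Coupled hidden Markov models]\label{prop}
Replace \eqref{eq:model} by conditionally independent observations $Y_{t,i}\sim W(\cdot\mid Z_{t,i})$, $i\le n$. Suppose that the densities are positive, that $W(\cdot\mid k)\le\kappa W(\cdot\mid k')$ for all $k,k'$, and that $\|\sum_ka_kW(\cdot\mid k)\|_1\ge\chi\|a\|_1$ for all $a\in\mathbb R^K$ and some $\chi>0$. For every transition matrix, Algorithm~\ref{alg} at the true parameter, with $A_i=\emptyset$, satisfies
\[
\cE\le\frac{3\kappa}{\chi}\left(\frac{\sqrt{n\min(\ell,s)}\,\log K}{s}\right)^{1/8}.
\]
When $K=2$, the lower bound of Theorem~\ref{thm:lower} holds for every such $W$, with $c_0$ and $n_0$ depending on $W$.
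\end{proposition}

\section{Discussion}\label{sec:discussion}

We have shown that visibility of the regimes can replace mixing of the chain as the justification for a finite-window E-step, and we have found the optimal dependence on the number of regime processes. The choice between filtered and smoothed probabilities changes the worst-case window from order $\sqrt n$ to order $n$.

These results concern the amount of data on which the E-step depends. They do not establish convergence of the EM iterations, and a block computation may still involve all $K^n$ states. The bounds are averages at a fixed working parameter, and we have not optimized the exponent of $\varepsilon$. The lower bound uses a specially constructed chain, so particular models may need much shorter windows. Finally, bounded degrees enter the upper bound because an observation also carries information about the next regimes of the coordinates that it drives. Whether the same smoothing bound holds for dense coefficient matrices remains open.

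\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130.
\item Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. \emph{FOCS}.
\item Billio, M., Casarin, R., Ravazzolo, F. and van Dijk, H. K. (2016). Interconnections between Eurozone and US booms and busts using a Bayesian panel Markov-switching VAR model. \emph{J. Appl. Econometrics} 31.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Clark, J. M. C., Ocone, D. L. and Coumarbatch, C. (1999). Relative entropy and error bounds for filtering of Markov processes. \emph{Math. Control Signals Systems} 12.
\item Douc, R., Moulines, E. and Ryd\'en, T. (2004). Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. \emph{Ann. Statist.} 32.
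\item El Alaoui, A. and Montanari, A. (2019). On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.
\item H\'ajek, J. and R\'enyi, A. (1955). Generalization of an inequality of Kolmogorov. \emph{Acta Math. Acad. Sci. Hungar.} 6.
\item Hamilton, J. D. and Owyang, M. T. (2012). The propagation of regional recessions. \emph{Rev. Econ. Stat.} 94.
\item Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39.
\item Li, X., Safikhani, A. and Shojaie, A. (2022). Estimation of high-dimensional Markov-switching VAR models with an approximate EM algorithm. arXiv:2210.07456.
\item Polyanskiy, Y., Poor, H. V. and Verd\'u, S. (2010). Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory} 56.
\item Rebeschini, P. and van Handel, R. (2015a). Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.} 25.
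\item Rebeschini, P. and van Handel, R. (2015b). Phase transitions in nonlinear filtering. \emph{Electron. J. Probab.} 20.
\item Rimella, L. and Whiteley, N. (2022). Exploiting locality in high-dimensional factorial hidden Markov models. \emph{J. Mach. Learn. Res.} 23.
\item Ryd\'en, T. (1994). Consistent and asymptotically normal parameter estimates for hidden Markov models. \emph{Ann. Statist.} 22.
\item Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. \emph{STOC}.
\item Tsai, K., Kolar, M. and Koyejo, S. (2025). High-dimensional Markov-switching ordinary differential processes. arXiv:2501.00087.
\item van Handel, R. (2008). Discrete time nonlinear filters with informative observations are stable. arXiv:0807.1072.
\item Viterbi, A. J. (1967). Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. \emph{IEEE Trans. Inform. Theory} 13.
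\item Wulsin, D. F., Fox, E. B. and Litt, B. (2014). Modeling the complex dynamics and changing correlations of epileptic events. \emph{Artificial Intelligence} 216.
\item Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39.
\end{list}}

\appendix
\section{Proof outlines}\label{app:outline}

\textbf{Upper bound.} Restarting the chain costs at most $n\log K$ in relative entropy, whatever the transition matrix. A block of length $s$ shares this cost among $s/h$ segments of length $h=\min(\ell,s)$. At the true parameter, an average segment therefore costs $B=O(nh/s)$ and contains $N=nh$ relevant observations. Lemma~\ref{lem:stab} gives a small error when $B\ll\sqrt N$, that is, when $s\gg\sqrt{nh}$. Sparsity lets us apply the lemma to the VAR, and Lemma~\ref{lem:id} recovers the regime probabilities.

\textbf{Lower bound.} We let the regimes follow a random walk on a random layered graph. The entropy of a step is smaller than the information in an observation by $\gamma\asymp\sqrt{n/h}$, where now $h\asymp\min(\ell,n)$. Over $h$ steps, this surplus dominates the fluctuations of the information, so the exact E-step can follow the path. A window must first make up for an unknown initial state with entropy of order $n$. This takes order $n/\gamma\asymp\sqrt{nh}$ steps.

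\section{Proof of lemmas in Section~\ref{sec:theory}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
The left side vanishes if $B=0$ and is always at most $4N$. We may thus assume $0<B<\sqrt N$. Let $H$ contain each index of $I$ independently with probability $\delta\in(0,1)$, independently of $(X,Y)$. For $i\in H$, let $p_i^H$ be the conditional density of $Y_i$ given $Y_{-H}$ under $p$.

\textbf{Step I: withholding observations under $p$.} Fix $i\in I$ and condition on $i\in H$. We claim that
\begin{equation}\label{eq:hold}
E_p\int_{S_i}|p_i^H-p_i|\le\bigl(3\kappa^{3/2}\delta\sqrt N\bigr)^{1/2}.
\end{equation}
Fix a value $x_0$ and put $\lambda=W_i(\cdot\mid x_0)$. For a mixture $f$ of the densities $W_i(\cdot\mid x)$, define
\[
\Psi(y;f)=\int_{S_i}\frac{f^2}{\lambda}-2\mathbf1\{y\in S_i\}\frac{f(y)}{\lambda(y)}.
\]
Regularity gives $-2\kappa\le\Psi\le\kappa$. If $Y_i$ has density $f_0$, the mean of $\Psi(Y_i;f)$ is
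\[
\int_{S_i}\frac{(f-f_0)^2}{\lambda}-\int_{S_i}\frac{f_0^2}{\lambda}.
\]
Conditioning on $(H,Y_{-i})$ therefore gives
\begin{equation}\label{eq:score}
E_p\int_{S_i}\frac{(p_i^H-p_i)^2}{\lambda}
=E_p\Psi(Y_i;p_i^H)-E_p\Psi(Y_i;p_i).
\end{equation}
Conditioning on $(H,Y_{-H})$ shows that $p_i^H$ minimizes the expected score among mixtures determined by $H$, $Y_{-H}$ and independent randomness.

Construct $Y'$ from $Y$ by replacing each $Y_j$, $j\in H\setminus\{i\}$, with an independent draw from the density $\bar\lambda_j$ obtained by conditioning $W_j(\cdot\mid x_0)$ on $S_j$. Then $p(\cdot\mid Y'_{-i})$ is one of the competing mixtures. The right side of \eqref{eq:score} is thus at most $E G(Y')-E G(Y)$, where $G(y)=\Psi(y_i;p(\cdot\mid y_{-i}))$.

Given $X=x$, and averaging over $H$, the coordinates of $Y'$ are independent. For $j\in I\setminus\{i\}$ their densities are $(1-\delta)W_j(\cdot\mid x)+\delta\bar\lambda_j$, and the others are unchanged. Since $\bar\lambda_j\le2\kappa W_j(\cdot\mid x)$, the chi-squared divergence of each changed density from $W_j(\cdot\mid x)$ is at most $2\kappa\delta^2$. The relative entropy of the product is at most $2\kappa\delta^2N$. By Pinsker's inequality, the laws of $Y'$ and $Y$ are within $\delta\sqrt{\kappa N}$ in total variation. Hence \eqref{eq:score} is at most $3\kappa\delta\sqrt{\kappa N}$, and Cauchy--Schwarz proves \eqref{eq:hold}.

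\textbf{Step II: testing the prior $\nu$.} Consider the joint laws
\[
Q(x,y)=q(y)\nu(x\mid y),\qquad \widetilde P(x,y)=p(y)\nu(x\mid y).
\]
They satisfy $\KL(\widetilde P\|Q)=B$. For fixed $H$ and $i\in H$, let
\[
U_i=\mathbf1\{Y_i\in S_i\}\frac{p_i^H(Y_i)}{W_i(Y_i\mid X)}-\int_{S_i}p_i^H.
\]
Under $Q$, given $(X,Y_{-H})$, these variables are independent and centered, and each lies in an interval of length $\kappa$. Hoeffding's lemma and the variational inequality for relative entropy give, for every $u>0$,
\[
\widetilde E\sum_{i\in H}U_i
\le\frac1u\Bigl(B+\log E_Qe^{u\sum_{i\in H}U_i}\Bigr)
\le\frac Bu+\frac{u\kappa^2|H|}{8}.
\]
Optimizing in $u$ and then averaging over $H$ yields
\begin{equation}\label{eq:test}
\delta\sum_{i\in I}\widetilde E[U_i\mid i\in H]\le\kappa\sqrt{B\delta N/2}.
\end{equation}

\textbf{Step III: the mean of the test.} Bayes' formula reads
\[
\nu(x\mid Y)=\nu(x\mid Y_{-i})\frac{W_i(Y_i\mid x)}{q_i(Y_i)}.
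\]
Hence $\widetilde E[1/W_i(Y_i\mid X)\mid Y]=1/q_i(Y_i)$. Integrating $Y_i$ given $Y_{-i}$, we obtain for fixed $H\ni i$
\[
\widetilde E U_i=E_p\int_{S_i}p_i^H\left(\frac{p_i}{q_i}-1\right).
\]
On $S_i$ we have $|p_i/q_i-1|\le\kappa$. Moreover, with $e_i=\int_{S_i}|p_i-q_i|$,
\[
\int_{S_i}p_i\left(\frac{p_i}{q_i}-1\right)
=\int_{S_i}\frac{(p_i-q_i)^2}{q_i}+\int_{S_i}(p_i-q_i)\ge e_i^2-\zeta.
\]
Combining this with \eqref{eq:hold} and \eqref{eq:test} gives
\[
\frac1N\sum_{i\in I}E_pe_i^2
\le\zeta+\kappa\sqrt{\frac B{2\delta N}}+\kappa\bigl(3\kappa^{3/2}\delta\sqrt N\bigr)^{1/2}.
\]
Choose $\delta=N^{-1/2}(B/\sqrt N)^{1/2}$. The right side is then at most $\zeta+3\kappa^2(B/\sqrt N)^{1/4}$. Finally, $\|p_i-q_i\|_1\le e_i+2\zeta$, so $\|p_i-q_i\|_1^2\le2e_i^2+4\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
We follow the algebraic approach of Belkin and Sinha (2010). There are finitely many partitions of the components into labels, so we may fix one. Put $\mu_x=\Lambda_x^{-1}u_x$. Define the cost of a pair $(x,x')$ to be $1$ if the labels differ, and
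\[
\min\{1,\|\mu_x-\mu_{x'}\|_2+\|\Lambda_x-\Lambda_{x'}\|_F\}
\]
otherwise. Let $\omega\le1$ be the smallest expected cost of a coupling of $a$ and $b$. By Pinsker's inequality and the eigenvalue bounds, $\|W_x-W_{x'}\|_1$ is at most a constant times this cost. The left side in the lemma is therefore at most $C\omega$.

Let $F=\sum_x(a_x-b_x)W_x$. Each moment of $F$ is a polynomial in the weights, means and covariances. By Hilbert's basis theorem, there is an order $k_0$ such that all moments vanish if those up to order $k_0$ do. Let $\Phi$ be the sum of squares of the latter. Gaussian mixtures are determined by their moments, so $\Phi=0$ implies $F=0$. Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968). Thus $F=0$ implies that $a$ and $b$ give equal mass to every parameter value. Equal parameters have equal labels, so then $\omega=0$.

Let $\varphi(R)$ be the minimum of $1$ and the infimum of $\Phi$ over all parameters and weights that satisfy the hypotheses and have $\omega\ge1/R$. This set is compact, so $\varphi(R)>0$. The function $\varphi$ is nonincreasing, and it is semialgebraic by the Tarski--Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, Section~2.6). Applying this to $1/\varphi$ gives $\varphi(R)\ge R^{-C}/C$ for all $R\ge2$.

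Cauchy--Schwarz gives $\Phi\le CR^{2k_0}\|F\|_1$. Either $\omega<1/R$, or
\[
\omega\le1\le\Phi/\varphi(R)\le CR^{C_1}\|F\|_1.\qedhere
\]
\end{proof}

\section{Proof of the upper bounds}\label{app:upper}

We use an elementary consequence of Bayes' formula. Let $(p_v)$ and $(q_v)$ be two joint densities of a finite label and an observation, with positive marginals $p=\sum_vp_v$ and $q=\sum_vq_v$. Then
\begin{equation}\label{eq:bayes}
\int p\cdot\frac12\sum_v\left|\frac{p_v}p-\frac{q_v}q\right|
\le\frac12\sum_v\|p_v-q_v\|_1+\frac12\|p-q\|_1
\le\sum_v\|p_v-q_v\|_1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants depend only on $K,D,M$ and may change between lines. Since $\cE\le1$, we may assume that $\rho$ is smaller than a constant of our choice. Put $h=\min(\ell,s)$ and $N=nh$. It suffices to bound the average error in one block $(b,b+s]$. Its first two times contribute at most $2/s\le2\rho$, so we consider only $t\ge b+3$.

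\textbf{Step I: the cost of restarting.} Define a law $Q$ by making two changes to $P$. Draw $Z_{b+1}$, and also $Z_{b+s+1}$ if $b+s<T$, uniformly and independently of the past. Use $\theta$ for the remaining transitions and all the observations in the block. Each restart has likelihood ratio at most $K^n$, so the chain rule gives
\begin{equation}\label{eq:cost}
\KL(P\|Q)\le B_0:=2n\log K+s\Delta.
\end{equation}
Under $Q$, the regimes in the block are independent of $Y_0$ and of all other regimes. The observation density is a product over time in which the factor at time $u$ involves only the regime $Z_u$. It follows that
\[
m_{t,i}=Q\bigl(V_{t,i}\in\cdot\mid Y_0^{\tau(t)}\bigr).
\]

Let $\mathcal K_u$ be the relative entropy between the two laws of $Y_0^u$. It is nondecreasing in $u$ and bounded by $B_0$. Divide the block into $s/h$ segments $(t_0,t_0+h]$. On each segment $\tau(t)$ has a common value $\tau$. Set
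\[
B_{t_0}=\mathcal K_\tau-\mathcal K_{\max(t_0-1,0)}.
\]
If $\ell\le s$, then $\tau=t_0+h$, and each increment of $\mathcal K$ appears in at most two of these differences. If $\ell>s$, there is only one segment. In both cases,
\begin{equation}\label{eq:budget}
\frac hs\sum_{t_0}\frac{B_{t_0}}{\sqrt N}\le\frac{2hB_0}{s\sqrt{nh}}\le C\rho.
\end{equation}
Take any set of coordinates at times between $\max(t_0,1)$ and $\tau$. By the chain rule and data processing, its expected conditional relative entropy given all other coordinates of $Y_0^\tau$ is at most $B_{t_0}$.

\textbf{Step II: independent local channels.} Fix a segment. Under either $P$ or $Q$, given $Y_0$ and $Z=z$, the vector $Y_1^\tau$ has Gaussian density proportional to
\begin{equation}\label{eq:gauss}
\exp\left\{-\frac12\sum_{u=1}^\tau\sum_{j=1}^d
\frac{(y_{u,j}-\beta_{j,k}^\top y_{u-1})^2}{\sigma_{j,k}^2}\right\},
\qquad k=z_{u,g(j)},
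\end{equation}
where each time uses the parameter prescribed by that law. By Assumption~\ref{as:sparse}, the precision matrix $\Lambda$ has three properties.
\begin{enumerate}
\item Its entries are bounded, and its support lies in a graph of bounded degree that depends neither on $z$ nor on the choice of law. In particular, $\|\Lambda\|_2\le C$.
\item Each row depends on a bounded number of entries of $z$.
\item For $u\ge2$, the part of row $(u,j)$ in the columns $(u-1,\cdot)$ equals $-\beta_{j,k}/\sigma_{j,k}^2$.
\end{enumerate}

Attach to the pair $(t,i)$ the set
\[
\cA_{t,i}=\{(t,i)\}\cup\{(t-1,j):j\in A_i\}.
\]
Two pairs conflict if their sets intersect or are adjacent in the support graph. Each pair has boundedly many conflicts. We can therefore divide the pairs in the segment into at most $C$ classes without internal conflicts. Fix one class, which has at most $N$ members. Let $\mathcal C$ consist of all coordinates of $Y_0^\tau$ outside the sets of this class.

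Given $Z$ and $\mathcal C$, the vectors $Y_{\cA_{t,i}}$ of the class are independent under both laws. Writing $\cA=\cA_{t,i}$, the density of $Y_\cA$ is proportional to
\begin{equation}\label{eq:channel}
\exp(u_x^\top y-y^\top\Lambda_xy/2),\qquad
\Lambda_x=\Lambda_{\cA,\cA},\quad u_x=-\Lambda_{\cA,\cA^c}Y_{\cA^c}.
\end{equation}
Here the local state $x$ records the choice between $P$ and $Q$, the value of $V_{t,i}$, and the other entries of $z$ on which these rows depend. It has boundedly many values. Its label is the value of $V_{t,i}$. The vector $u_x$ is a function of $\mathcal C$.

The eigenvalues of $\Lambda_x$ lie in $[1/C,C]$. For the lower bound, take a vector $y$ supported on times $t-1$ and $t$. Its quadratic form is at least
\[
M^{-2}\bigl(\|y_{t-1}\|_2^2+\|y_t-\mathbf By_{t-1}\|_2^2\bigr),
\]
where the coefficient matrix $\mathbf B$ at time $t$ has bounded norm. This is at least $\|y\|_2^2/C$.

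\textbf{Step III: most channels are regular and separated.} Let $C_1$ be the largest exponent in Lemma~\ref{lem:id} over the finitely many dimensions and numbers of components that occur. For large $R$, put $\zeta=R^{-2C_1-2}$ and $R_1=C\sqrt{\log(1/\zeta)}$, so that $R_1\le R$. Call $(t,i)$ \emph{good} if $\|u_x\|_2\le R_1$ for all local states and the separation hypothesis of Lemma~\ref{lem:id} holds. This event is determined by $\mathcal C$.

Each entry of $u_x$ is a linear combination of boundedly many observations with bounded coefficients. By Assumption~\ref{as:tails}, the first condition fails with probability at most $C\zeta$.

For the second condition, take local states $x,x'$ with different labels. They prescribe different regimes at some $(u,j)\in\cA$. By property~3 and Assumption~\ref{as:sep}, the corresponding rows of the precision matrices differ by at least $1/M$ in norm. If the part of this difference inside $\cA$ has norm at least $1/(2M)$, separation holds for $R\ge2M$. Otherwise, one entry of $u_x-u_{x'}$ is a fixed linear form in $Y_1^\tau$ whose coefficients have norm at least $1/(2M)$. Under $P$, given $(Y_0,Z)$, this form is Gaussian. Its variance is at least $1/C$, because the precision matrix has norm at most $C$. Its absolute value is therefore less than $1/R$ with probability at most $C/R$. A union bound gives
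\begin{equation}\label{eq:bad}
P\{(t,i)\text{ is not good}\}\le C/R.
\end{equation}

For a good pair, all the densities \eqref{eq:channel} give mass at least $1-\zeta$ to a common ball of radius $CR_1$. On this ball they lie between $e^{-CR_1^2}$ and $C$. The pair is thus $(\kappa,\zeta)$-regular with $\kappa\le R^C$.

\textbf{Step IV: conclusion.} Condition on $\mathcal C$ and apply Lemma~\ref{lem:stab}. The latent variable consists of $z$ and the choice between the two laws. The prior $\mu$ is $P(Z\in\cdot\mid\mathcal C)$ on the first copy of the regime space, and $\nu$ is $Q(Z\in\cdot\mid\mathcal C)$ on the second. Take $I$ to be the good pairs. Then $p_{t,i}$ and $q_{t,i}$ are the conditional densities of $Y_{\cA_{t,i}}$ given all remaining observations in $Y_0^\tau$.

The bound in the lemma increases with $N$, so we may use $N=nh$. By Step~I, Jensen's inequality and Cauchy--Schwarz,
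\[
\frac1N E\sum_{(t,i)\text{ good}}\|p_{t,i}-q_{t,i}\|_1
\le C\left\{\sqrt\zeta+\kappa\left(\frac{B_{t_0}}{\sqrt N}\right)^{1/8}\right\}.
\]
Given the remaining observations, both densities are mixtures of the components \eqref{eq:channel}. For a good pair, \eqref{eq:bayes} and Lemma~\ref{lem:id} give
\[
E\bigl[\TV(m_{t,i},w_{t,i})\mid (Y_0^\tau)_{-\cA_{t,i}}\bigr]
\le C/R+CR^{C_1}\|p_{t,i}-q_{t,i}\|_1.
\]
Sum over the classes and average over the segments. Using \eqref{eq:budget}, \eqref{eq:bad} and Jensen's inequality once more, we find
\[
\cE\le2\rho+C/R+CR^{C_2}\rho^{1/8}
\]
for a constant $C_2$. The choice $R=\rho^{-1/(8C_2+8)}$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop}]
Construct $Q$ as in Step~I, with $\Delta=0$. In each segment, apply Lemma~\ref{lem:stab} to its $N=nh$ observations, conditionally on all other observations up to time $\tau$. Every index is $(\kappa,0)$-regular. No lagged coordinates are involved, so the conditional relative entropies of the segments sum to at most $2n\log K$. The average of $B/\sqrt N$ is thus at most $2\sqrt{nh}\log K/s$.

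If $a$ and $b$ are the two conditional laws of $Z_{t,i}$ given the observations other than $Y_{t,i}$, then \eqref{eq:bayes} bounds the expected error by
\[
E\|a-b\|_1\le\chi^{-1}E\|p_{t,i}-q_{t,i}\|_1.
\]
Cauchy--Schwarz and Jensen's inequality give the result, since $\sqrt6\cdot2^{1/8}<3$.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and the lower bound in Proposition~\ref{prop}]
We first choose a large constant $a$, then a small constant $c_0$, and finally let $n$ be large. All $o(1)$ terms are uniform in $\ell$ and $T$.

\textbf{Step I: the model.} Label the regimes by $\pm1$. Let $Y_0$ be standard normal and independent of the chain, and set
\[
Y_{t,i}=\tfrac12Z_{t,i}Y_{t-1,n+i}+\epsilon_{t,i},\qquad
Y_{t,n+i}=\epsilon_{t,n+i}\qquad(i\le n).
\]
The assumptions hold with $D=1$ and $M=2$. Given the regimes, the pairs $O_{t,i}=(Y_{t-1,n+i},Y_{t,i})$ are independent outputs of a fixed binary-input channel. The data $Y_0^\tau$ determine $O_1^\tau$. The window $Y_{t-s}^{t+s}$ is a function of $O_{t-s}^{t+s}$ and of noise independent of these outputs and the regimes. For Proposition~\ref{prop}, simply take $O_{t,i}=Y_{t,i}$.

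For one use of the channel with uniform input $Z$, let $I_0$ and $v_0$ be the mean and variance of $\log\{2P(Z\mid O)\}$. Let $r_0=E\operatorname{Var}(\mathbf1\{Z=1\}\mid O)$. In both settings,
\[
0<I_0<\log2,\qquad v_0<\infty,\qquad r_0>0.
\]
These are the only properties of the channel that we use. Put $\eta=\log2-I_0$.

Let $L$ be the power of two in $(n/2,n]$. Use $\log_2L$ regime processes as a deterministic clock that counts time modulo $L$. The remaining $r=n-\log_2L\ge3n/4$ processes form a word in $\{\pm1\}^r$, which we denote by $Z_t$ for the rest of the proof. Define
\[
h=\min(\ell,L),\qquad \gamma=a\sqrt{n/h},\qquad J=\lceil e^{rI_0-\gamma}\rceil.
\]
For $a\ge2$ and large $n$,
\begin{equation}\label{eq:rate}
\gamma/2\le rI_0-\log J\le\gamma,\qquad J2^{-r}\le e^{-\eta r}.
\end{equation}

For every layer $u<L$ and every word, draw $J$ successors independently and uniformly from $\{\pm1\}^r$. Call the resulting graph $\Gamma$. Time is divided into epochs of length $L$. Each epoch starts at a fresh uniform word, and each later word is reached along a uniformly chosen outgoing edge. Together with the clock, this is a homogeneous Markov chain on $\{\pm1\}^n$. Given $\Gamma$, the epochs are independent and identically distributed, so we work in the first one.

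Until Step~IV, probabilities also average over $\Gamma$. Under this average, $Z_1,\ldots,Z_L$ are independent uniform words. Given the path, the chosen edges and the observations, all other edges still have independent uniform endpoints.

Let $P_0$ denote the law with independent uniform words, and put
\[
\lambda_u(z)=2^rP_0(Z_u=z\mid O_u),\qquad
\xi_u=\log\lambda_u(Z_u)-\log J,\qquad
S(u,v)=\sum_{k=u}^v\xi_k.
\]
The average of $\lambda_u(z)$ over $z$ is one. The variables $\xi_u$ are independent, have variance at most $v_0n$, and have mean in $[\gamma/2,\gamma]$ by \eqref{eq:rate}.

\textbf{Step II: the exact E-step recovers the word.} For $t\le L$, put $\tau=h\lceil t/h\rceil$, so that $\tau\le\min\{L,\tau(t)\}$. Call $t$ \emph{interior} if $t\ge L/4$ and $\tau-t+1\ge h/4$. At least half of the times are interior. Fix one of them.

The inequality of H\'ajek and R\'enyi (1955) implies that partial sums $S_j$ of independent centered variables with variance at most $v$ satisfy
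\[
P\{|S_j|\ge\alpha(j+j_0)\text{ for some }j\ge1\}
\le\frac v{\alpha^2}\sum_{j\ge1}(j+j_0)^{-2}\le\frac v{\alpha^2j_0}.
\]
Apply it forward from $t$ and backward from $t-1$, with $\alpha=\gamma/4$ and $j_0=ha^{-3/2}$. Except with probability $32v_0/\sqrt a$,
\begin{equation}\label{eq:drift}
S(u,v)\ge\frac\gamma4(v-u+1)-\sqrt{\frac{nh}a}
\qquad\text{for all }1\le u\le t\le v\le\tau.
\end{equation}

Decode by choosing a path in $\Gamma$ that maximizes $\prod_{u\le\tau}\lambda_u(z_u)$. Suppose it is wrong at $t$, and let $[u,v]$ be the maximal interval around $t$ on which it is wrong. Replacing this portion by the true path produces another path in $\Gamma$. The wrong portion must therefore have likelihood at least that of the true portion.

Condition on the true path and the observations. Each required edge with a wrong endpoint is present with probability at most $J2^{-r}$, independently across layers. There are $v-u$ such edges inside the interval, and one more at each end that rejoins the true path. Bound the indicator of a likelihood comparison by the likelihood ratio, and sum over the wrong words. The probability that such a portion exists on $[u,v]$ is at most
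\[
e^{-S(u,v)}\times
\begin{cases}
J2^{-r},&u>1,\ v<\tau,\\
1,&u>1,\ v=\tau,\\
2^r,&u=1.
\end{cases}
\]
Suppose that \eqref{eq:drift} holds and $a$ is large.
\begin{itemize}
\item In the first case, the bound is at most $\exp(-\eta r+n/\sqrt a)\le e^{-\eta n/2}$.
\item In the second case, $v-u+1\ge h/4$. Thus $S(u,v)\ge\sqrt{nh}(a/16-a^{-1/2})\ge\sqrt n$.
\item In the third case, $v-u+1\ge n/8$ and $\gamma\ge a$. Thus $S(u,v)\ge an/32-n\ge2n$.
\end{itemize}
There are at most $n^2$ intervals. Hence the decoder is wrong at $t$ with probability at most
\begin{equation}\label{eq:exact}
32v_0/\sqrt a+o(1)\le r_0/8,
\end{equation}
where we now fix $a$ sufficiently large.

\textbf{Step III: the window does not reveal the graph structure.} Fix $t\le L$, a coordinate $i$ of the word, and $s=\lfloor c_0\sqrt{n\min(\ell,n)}\rfloor$. Let $\mathcal O$ consist of $Z_{t,i}$ and the outputs $O_u$ in the epoch with $|u-t|\le s$. We show that its law given $\Gamma$ is close to its law under $P_0$.

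For this step, redefine $\lambda_t$ by conditioning also on $Z_{t,i}$, and set $\lambda_u\equiv1$ outside the window. Define $\xi_u$ and $S(u,v)$ from these new functions. Each $\lambda_u$ still has average one. Inside the window, the $\xi_u$ remain independent with variance at most $v_0n$ and means in $[0,\gamma+1]$. Outside it, $\xi_u=-\log J\le0$.

Since $\min(\ell,n)\le2h$, the sum of the means in the window is at most
\[
(2s+1)(\gamma+1)\le6c_0an+2a\sqrt n\le\eta n/4
\]
for small $c_0$ and large $n$. Let $G$ be the event that $S(u,v)\le\eta n/2$ for every interval in the epoch. Kolmogorov's maximal inequality in the window gives
\begin{equation}\label{eq:G}
P(G^c)\le\frac{64v_0(2s+1)}{\eta^2n}\le\frac{128v_0c_0}{\eta^2}+o(1).
\end{equation}

Let $P_u$ be the transition matrix in layer $u$. The likelihood ratio of $\mathcal O$ given $\Gamma$, relative to $P_0$, is
\[
\mathcal L=2^{-r}\sum_{z_1,\ldots,z_L}\prod_{u<L}P_u(z_u,z_{u+1})\prod_{u\le L}\lambda_u(z_u).
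\]
Given the true path and the observations, the layers are independent, and
\[
E[P_u(z,z')\mid Z,O]\le2^{-r}\left(1+\frac{2^r}J\mathbf1\{z=Z_u,\ z'=Z_{u+1}\}\right).
\]
Insert this bound and expand the product. Each term selects a set of layers, which splits into maximal runs with disjoint vertex intervals $[u,v]$. Every vertex outside the runs contributes one. A run contributes
\[
(2^r/J)^{v-u}\,2^{-r(v-u+1)}\prod_{k=u}^v\lambda_k(Z_k)=J2^{-r}e^{S(u,v)},
\]
which is at most $e^{-\eta n/4}$ on $G$. Consequently,
\[
E[\mathcal L\mathbf1_G]\le(1+e^{-\eta n/4})^{L^2}=1+o(1).
\]
Also $E[1/\mathcal L]\le1$. Using $(1-1/x)_+^2\le x+1/x-2$, we get
\[
E[(1-1/\mathcal L)_+^2\mathbf1_G]\le2P(G^c)+o(1).
\]
The expected total variation distance between the two laws of $\mathcal O$ is therefore
\begin{equation}\label{eq:window}
E(1-1/\mathcal L)_+\le P(G^c)+\sqrt{2P(G^c)+o(1)}\le r_0/8,
\end{equation}
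where we use \eqref{eq:G} and fix $c_0$ sufficiently small.

\textbf{Step IV: choosing one graph.} For a fixed graph, let $R^{\rm win}_{t,i}$ and $R^{\rm ex}_{t,i}$ be the smallest mean squared errors for predicting $\mathbf1\{Z_{t,i}=1\}$ from $Y_{t-s}^{t+s}$ and from $Y_0^{\tau(t)}$, respectively. Other epochs and the clock observations provide no information about the current word. Under $P_0$, the risk from the window of outputs is $r_0$. The loss lies in $[0,1]$, so \eqref{eq:exact} and \eqref{eq:window} imply
\[
E_\Gamma R^{\rm win}_{t,i}\ge7r_0/8,\qquad E_\Gamma R^{\rm ex}_{t,i}\le r_0/8
\]
at every interior time of every epoch and every coordinate of the word. Hence there is one graph for which the average of $R^{\rm win}_{t,i}-R^{\rm ex}_{t,i}$ over these pairs is at least $3r_0/4$.

Mix its transition matrix with the uniform transition matrix, giving the latter weight $r_0/(8T)$. This makes every entry positive and changes the joint law by at most $r_0/8$ in total variation. Each Bayes risk changes by at most that amount, so the average difference remains at least $r_0/2$.

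Finally, squared loss is $2$-Lipschitz on $[0,1]$. Every function $m_{t,i}$ of the window thus satisfies
\[
E\,\TV(m_{t,i},w_{t,i})\ge\tfrac12\bigl(R^{\rm win}_{t,i}-R^{\rm ex}_{t,i}\bigr).
\]
The pairs under consideration form at least a fraction $3/8$ of all pairs. Therefore $\cE\ge r_0/16$. The same bound holds for shorter windows, and taking $c_0\le r_0/16$ completes the proof.
\end{proof}

\end{document}
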